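\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Logarithmic Factor in Error Bounds for Univariate Single Hidden Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with one input and one hidden layer of $n$ neurons typically approximate functions of smoothness $\alpha$ at the rate $n^{-\alpha}$. Arguments based on the Vapnik--Chervonenkis dimension only exclude rates better than $(n\log n)^{-\alpha}$. We show that this logarithm can be genuine. For the logistic function with complex weights, and for the floor function, the triangle wave and related splines with real weights, the error is bounded by a modulus of smoothness at step size $1/(n\log n)$. These bounds are best possible. They follow from the fact that every subset of $\{1,\dots,N\}$ is an integer combination of $O(N/\log N)$ residue classes. We also decide for every spline activation function whether the classical rate is sharp: it is sharp if and only if the spline has finitely many knots. The logistic function with real weights remains open.
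\end{abstract}

\section{Introduction}

With one input node, one output node and $n$ hidden neurons that share an activation function $\sigma$, a feedforward network realizes the elements of
$$\Phi_{n,\sigma}:=\Big\{g:[0,1]\to\R \;:\; g(x)=\sum_{k=1}^n a_k\sigma(b_kx+c_k),\ a_k,b_k,c_k\in\R\Big\}.$$
Our main examples are
\begin{alignat*}{2}
\sigma_l(x)&:=1/(1+e^{-x}) &\quad&\text{(logistic function)},\\
\sigma_f(x)&:=\lfloor x\rfloor &&\text{(floor function)},\\
\sigma_w(x)&:=\operatorname{dist}(x,2\Z) &&\text{(triangle wave)},\\
\sigma_{[L]}(x)&:=\min\{1,\max\{0,\lfloor x\rfloor/L\}\} &&\text{(quantizer with $L$ steps)}.
\end{alignat*}
The logistic function is meromorphic and also accepts complex weights. Let $\Phi_n^{\C}$ consist of all functions $\re\sum_{k=1}^n a_k\sigma_l(b_kx+c_k)$ with $a_k,b_k,c_k\in\C$ such that no summand has a pole on $[0,1]$.

We write $\|\cdot\|$ for the sup-norm on $[0,1]$ and $E(V,f):=\inf_{g\in V}\|f-g\|$. Smoothness of $f\in C[0,1]$ is measured with $r$th forward differences,
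$$\omega_r(f,\delta):=\sup\{|\Delta_h^rf(x)| : 0<h\le\delta,\ 0\le x\le 1-rh\}.$$
The inequalities $\omega_{r+1}(f,\delta)\le2\omega_r(f,\delta)$ and $\omega_r(f,\lambda\delta)\le(1+\lambda)^r\omega_r(f,\delta)$ are used without comment. For $0<\alpha\le r$, the worst case error on a Lipschitz class is
$$\mathcal E_\alpha^r(V):=\sup\{E(V,f) : f\in C[0,1],\ \omega_r(f,\delta)\le\delta^\alpha\text{ for all }\delta>0\}.$$
Logarithms are taken to base $2$, and $\Pi_d$ denotes the polynomials of degree at most $d$. Positive constants $c$, $C$ may change from line to line.

The classical direct estimate is
\begin{equation}
E(\Phi_{n,\sigma},f)\le C\,\omega_r\Big(f,\frac1n\Big).\label{jackson}
\end{equation}
It holds with $r=1$ for bounded sigmoid functions \cite{Chen}, and with every $r$ for smooth non-polynomial functions like $\sigma_l$, see \cite{Pinkus,Goebbels}. Goebbels \cite{Goebbels} studied whether (\ref{jackson}) is sharp in the following sense: for $0<\alpha<r$ there is a counterexample $f$ with $\omega_r(f,\delta)=O(\delta^\alpha)$ whose error is not $o(n^{-\alpha})$. He proved this for the inverse tangent and for splines with finitely many knots. For the logistic function he used the Vapnik--Chervonenkis (VC) dimension on a grid \cite{BW} and only obtained
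\begin{equation}
E(\Phi_{n,\sigma_l},f)\ne o\big((n\log n)^{-\alpha}\big).\label{vc}
\end{equation}
His paper leaves open which of (\ref{jackson}) and (\ref{vc}) can be improved. The same logarithm occurs in the earlier lower bounds of Maiorov and Meir \cite{MM} and in multivariate results \cite{Goebbels2,MSX}.

There are reasons to suspect that the logarithm is an artifact of counting. The rate $n^{-\alpha}$ is optimal if the weights depend continuously on $f$, see \cite{DHM}, and \cite{GV} for complex-valued networks. It is also the exact order for $\tanh$ networks with fixed inner weights \cite{LMX}. The faster rates known to us need either further layers or a specially constructed activation function. Yarotsky \cite{Yarotsky} gained a logarithm with ReLU networks of depth six, and deeper networks with floor or periodic functions gain much more \cite{SYZ,Yarotsky2}. The activation function of Maiorov and Pinkus \cite{MP} encodes a dense subset of $C[0,1]$, so that no lower bound holds for it at all.

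We show that one hidden layer and one input suffice to attain the VC bound. The main result is the direct estimate
\begin{equation}
E(\Phi_n^{\C},f)\le C_r\,\omega_r\Big(f,\frac1{n\log n}\Big)\qquad(r\in\N,\ n\text{ large}),\label{main}
\end{equation}
together with its sharpness. Thus, over the complex numbers, it is the direct estimate that can be improved, and (\ref{vc}) gives the right order. With real weights, the same holds for the floor function ($r=1$) and the triangle wave ($r=2$). For the sigmoid function $\sigma_{[L]}$, the exact order is $(n\min\{L,\log n\})^{-\alpha}$. We do not settle the case of the logistic function with real weights.

The second result concerns the finiteness assumption on the knots in \cite{Goebbels}. Although a neuron has only three parameters, a neuron with $L$ knots is asymptotically worth a constant multiple of $L$ free knots. This is true regardless of the positions of the knots and the sizes of the jumps. Consequently, (\ref{jackson}) is sharp for a spline activation function \emph{if and only if} it has finitely many knots.

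Section \ref{secSets} contains the combinatorial theorem behind (\ref{main}). It is applied to networks in Section \ref{secDirect}. General splines are discussed in Section \ref{secKnots}, and lower bounds follow in Section \ref{secSharp}.

\section{Sparse Representation of Sets}\label{secSets}

The neurons above can place equal features along an arithmetic progression. A set of $N$ grid points has $2^N$ subsets but only polynomially many progressions. Thus, one may hope to describe each subset by $O(N/\log N)$ progressions, in the spirit of Lupanov's bound for rectifier circuits \cite{Lupanov}. Partitioning an arbitrary set into long progressions leads to quantitative questions of Szemer\'edi type. These can be avoided if cancellation is allowed.

\begin{theorem}[Sparse Representation]\label{thSets}
Let $\Omega$ be a set with $N\ge2$ elements, and let $\mathcal P$ be a family of subsets that contains all singletons. Let $K\ge1$ and $L_0\in\N$ with $L_0\le\log N$. Assume that for each $L\in\{1,\dots,L_0\}$ there are a random set $P\in\mathcal P$ and a number $\lambda_L$ such that, for all $i\ne j$ in $\Omega$,
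\begin{equation}
|P|\le L,\qquad \Pr(i\in P)=\lambda_L\ge\frac{L}{KN},\qquad \Pr(i,j\in P)\le KN^{-3/2}.\label{spread}
\end{equation}
Then the indicator function of every set $A\subset\Omega$ can be written as
$$\one_A=\sum_{k=1}^n c_k\one_{P_k}\quad\text{with}\quad n\le C_K\frac N{L_0},\quad P_k\in\mathcal P,\quad c_k\in\Z,\quad |c_k|\le2L_0.$$
\end{theorem}

The first part of the proof deals with random sets. It plays the role of a nibble argument \cite{Rodl} and uses the biased Fourier expansion, the Margulis--Russo formula and the Efron--Stein inequality, see \cite[Chapter 8]{OD}. The second part passes to arbitrary sets with the classical doubling strategy of gambling.

\begin{proof}
For $X\subset\Omega$, let $F(X)$ be the least number of terms in a representation $\one_X=\sum_k\pm\one_{P_k}$ with $P_k\in\mathcal P$. Then $F(\emptyset)=0$ and
\begin{equation}
|F(X\cup P)-F(X\setminus P)|\le1\qquad(P\in\mathcal P).\label{lip}
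\end{equation}
Let $X$ contain each point independently with probability $\rho\in(0,1/2]$, and put $\psi(\rho):=\Ex F(X)$. Applying (\ref{lip}) to singletons gives $\operatorname{Var}F\le N/4$ and
$$\psi'(\rho)=\sum_{i\in\Omega}\Ex\big[F(X\cup\{i\})-F(X\setminus\{i\})\big]\le N.$$

We expand $F=\sum_{S\subset\Omega}\hat F(S)\prod_{i\in S}\chi_i$ in the orthonormal basis generated by $\chi_i:=(\one_X(i)-\rho)/\sqrt{\rho(1-\rho)}$. With $u:=\sqrt{(1-\rho)/\rho}\in[1,\rho^{-1/2}]$, we have $\chi_i=u$ for $i\in X$ and $\chi_i=-1/u$ otherwise. Hence, for a fixed set $P$,
$$\Ex\big[F(X\cup P)-F(X\setminus P)\big]=\sum_{\emptyset\ne S\subset P}\hat F(S)\big(u^{|S|}-(-1/u)^{|S|}\big).$$
Now average over the random set in (\ref{spread}). The left side is at most $1$, and the terms with $|S|=1$ add up to $\lambda_L\psi'(\rho)$. Thus
$$\lambda_L\psi'(\rho)\le1+2\sum_{|S|\ge2}|\hat F(S)|\,\Pr(S\subset P)\,\rho^{-|S|/2}.$$
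We know that $\sum_{|S|\ge2}\hat F(S)^2\le N/4$, and (\ref{spread}) implies
$$\sum_{|S|\ge2}\Pr(S\subset P)^2\rho^{-|S|}\le KN^{-3/2}\,\Ex\,(1+1/\rho)^{|P|}\le KN^{-3/2}(2/\rho)^L.$$
By the Cauchy--Schwarz inequality, $\lambda_L\psi'(\rho)\le1+\sqrt K$ whenever $(2/\rho)^L\le\sqrt N$. This condition holds for $L:=\lfloor L_0/(2\log(2/\rho))\rfloor$. If $L\ge1$, we obtain
$$\psi'(\rho)\le C_K\frac N{L_0}\log\frac2\rho .$$
If $L=0$, the same estimate follows from $\psi'(\rho)\le N$. Integration yields
\begin{equation}
\psi(2^{-s})\le C_K\,(s+1)\,2^{-s}\,\frac N{L_0}\qquad(s\in\N).\label{random}
\end{equation}

Now let $A$ be arbitrary. Put $Z_0:=\Omega$, and obtain $Z_s$ from $Z_{s-1}$ by keeping each point independently with probability $1/2$. Define
$$Z_s':=(Z_s\setminus A)\cup\big((Z_{s-1}\setminus Z_s)\cap A\big).$$
Whatever $A$ is, each of the sets $Z_s$ and $Z_s'$ contains the points of $\Omega$ independently with probability $2^{-s}$. Moreover,
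$\one_{Z_s'}-\one_{Z_s}=\one_A\cdot(\one_{Z_{s-1}}-2\cdot\one_{Z_s})$. A telescoping sum gives
\begin{equation}
\one_A=\sum_{s=1}^m2^{s-1}\big(\one_{Z_s'}-\one_{Z_s}\big)+2^m\one_{A\cap Z_m}.\label{doubling}
\end{equation}
Choose $m$ with $L_0\le2^m<2L_0$. Insert shortest representations of $Z_s$ and $Z_s'$ into (\ref{doubling}), and split $A\cap Z_m$ into singletons. By (\ref{random}), the expected number of terms is at most
$$2\sum_{s=1}^m\psi(2^{-s})+2^{-m}N\le C_KN/L_0.$$
Some outcome therefore satisfies this bound.
\end{proof}

For $M,q\in\N$, let $\Omega_{M,q}:=\{1,\dots,M\}\times(\Z/q\Z)$ and
$$P_{a,h}:=\{(a+jh,\ j\bmod q): j\in\Z\}\cap\Omega_{M,q}\qquad(a\in\Z,\ h\in\N).$$
For $q=1$, these sets are the residue classes restricted to $\{1,\dots,M\}$.

\begin{corollary}[Residue Classes]\label{coAP}
Let $M\ge2$ and $L_0\in\N$ with $L_0\le\log M$. The indicator function of every subset of $\Omega_{M,q}$ is a linear combination of at most $C_qM/L_0$ functions $\one_{P_{a,h}}$ with $|P_{a,h}|\le L_0$. The coefficients are integers of absolute value at most $2L_0$.
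\end{corollary}

\begin{proof}
The singletons are the sets $P_{a,M}$. For $L\le L_0$, let $H:=\lceil M/L\rceil\le2M/L$. Choose $h$ uniformly from $\{H,\dots,2H-1\}$, and then $a$ uniformly modulo $qh$. The set $P:=P_{a,h}$ has at most $L$ elements. It contains $(\nu,j)$ exactly if $a\equiv\nu-jh$ modulo $qh$. This has probability $\Ex[1/(qh)]\ge L/(4qM)$ for every $(\nu,j)$.

If $P$ contains two different points $(\nu,j)$ and $(\nu',j')$, then $|\nu-\nu'|/h$ is a positive integer less than $L$. This leaves at most $L$ values of $h$. The probability is therefore at most $L/(qH^2)\le L^3/(qM^2)\le K_q(qM)^{-3/2}$, and Theorem \ref{thSets} applies.
\end{proof}

\section{Direct Estimates with a Logarithmic Factor}\label{secDirect}

Let $x_+^i:=x^i$ for $x\ge0$ and $x_+^i:=0$ for $x<0$, where $0^0:=1$. On $[0,1]$, let $\mathcal S_M^r$ be spanned by $\Pi_{r-1}$ and the functions $(Mx-\nu)_+^{r-1}$, $1\le\nu<M$. By \cite[p.~225]{DL},
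\begin{equation}
E(\mathcal S_M^r,f)\le C_r\,\omega_r(f,1/M).\label{S1}
\end{equation}
The B-spline
$$B_r(x):=\frac1{(r-1)!}\sum_{l=0}^r(-1)^l\binom rl(x-l)_+^{r-1}$$
is non-negative and supported in $[0,r]$, and its integer translates add up to one. The $r$ translates that do not vanish between two consecutive integers form a basis of $\Pi_{r-1}$ there. Thus, each $s\in\mathcal S_M^r$ can be written on $[0,1)$ as
\begin{equation}
s(x)=\sum_{\nu=1-r}^{M-1}c_\nu B_r(Mx-\nu),\qquad \|s\|\le\max_\nu|c_\nu|\le C_r\|s\|.\label{S2}
\end{equation}

\begin{theorem}[Logistic Function with Complex Weights]\label{thLog}
For each $r\in\N$ there are constants $C_r$ and $n_r$ such that (\ref{main}) holds for all $f\in C[0,1]$ and all $n\ge n_r$.
\end{theorem}

\begin{proof}
All constants depend only on $r$. Let $\varrho:=2r+4$ and $B:=B_\varrho\in C^{2r+2}(\R)$.

\emph{Step 1: a rational substitute for $B$.}
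With $x=\tan(\theta/2)$, the function $(1+x^2)B(x)$ becomes a $2\pi$-periodic $C^{2r+2}$-function of $\theta$. By Jackson's theorem, a trigonometric polynomial of degree $D\in\N$ approximates it within $CD^{-2r-2}$. We substitute back and divide by $1+x^2$. This gives a real rational function $\phi$ with denominator $(1+x^2)^{D+1}$ and
\begin{equation}
|B(x)-\phi(x)|\le\frac{CD^{-2r-2}}{1+x^2}\qquad(x\in\R).\label{rat}
\end{equation}
Its partial fraction decomposition has the form $\phi(x)=\re\sum_{l=0}^D\gamma_l\frac{d^l}{dx^l}\frac1{x-\im}$ with $\gamma_l\in\C$.

\emph{Step 2: one residue class.}
For $h>0$ and $u\in\R$, the partial fraction series of the cotangent gives
$$\sum_{j\in\Z}\phi(u-jh)=\re\sum_{l=0}^D\gamma_l\frac{d^l}{du^l}\,\frac\pi h\cot\frac{\pi(u-\im)}h .$$
All these derivatives are uniform limits of difference quotients formed from the same $D+1$ real translates. Furthermore,
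$$\cot(\pi w)=2\im\,\sigma_l(2\pi\im w+\pi\im)-\im .$$
One more neuron supplies the constant. Hence $x\mapsto\sum_{j\in\Z}\phi(Mx-a-jh)$ belongs to the closure of $\Phi_{D+2}^{\C}$ for all $M$, $a$ and $h$.

\emph{Step 3: an arbitrary set.}
We claim that for $M\in\N$, $A\subset\{1-\varrho,\dots,M-1\}$ and $n\ge CDM/\log(2M)$,
\begin{equation}
E\Big(\Phi_n^{\C},\ \sum_{\nu\in A}B(M\cdot-\nu)\Big)\le CD^{-2r-2}.\label{oneset}
\end{equation}
Apply Corollary \ref{coAP}, after a shift, to the index set $I:=\{1-\varrho M,\dots,\varrho M\}$, with $q=1$ and $L_0=\lfloor\log(2\varrho M)\rfloor$. Extend the residue classes to $\Z$. We obtain a linear combination $v:\Z\to\R$ of at most $CM/\log(2M)$ residue classes such that $v=\one_A$ on $I$ and $|v|\le CM$ everywhere. By Step 2,
$g(x):=\sum_{\nu\in\Z}v(\nu)\phi(Mx-\nu)$
lies in the closure of $\Phi_n^{\C}$. For $x\in[0,1]$ and $\nu\notin I$, we have $B(Mx-\nu)=0$ and $|Mx-\nu|\ge M$. Thus (\ref{rat}) implies
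$$\Big|g(x)-\sum_{\nu\in A}B(Mx-\nu)\Big|\le CD^{-2r-2}\sum_{\nu\in\Z}\frac{|v(\nu)|}{1+(Mx-\nu)^2}\le CD^{-2r-2}.$$

\emph{Step 4: an arbitrary function.}
The closure of $\Phi_{\varrho,\sigma_l}$ contains $\Pi_{\varrho-1}$, see \cite[Corollary 3.6]{Pinkus}. Let $J\in\N$ and $\varepsilon:=\omega_r(f,2^{-J})$. If $\varepsilon=0$, then $f\in\Pi_{r-1}$, so we may assume $\varepsilon>0$.

For $0\le j\le J$, put $M_j:=2^{J-j}$. By (\ref{S1}), there are $s_j\in\mathcal S_{M_j}^\varrho$ with $\|f-s_j\|\le C2^{jr}\varepsilon$. We write
$$f=(f-s_0)+\sum_{j=0}^{J-1}(s_j-s_{j+1})+s_J,\qquad s_J\in\Pi_{\varrho-1}.$$
By (\ref{S2}), the B-spline coefficients of $s_j-s_{j+1}\in\mathcal S_{M_j}^\varrho$ are bounded by $C2^{jr}\varepsilon$. Round them to integer multiples of $2^{-j}\varepsilon$, and split the integers according to sign and binary digits. The rounded spline becomes a linear combination of at most $C(j+1)$ sums as in (\ref{oneset}). The absolute values of its coefficients add up to at most $C2^{jr}\varepsilon$.

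With $D=\lceil2^{j/2}\rceil$ in (\ref{oneset}), we therefore approximate $s_j-s_{j+1}$ within $C2^{-j}\varepsilon$. The total error is at most $C\varepsilon$. Since $J\le(j+1)(J-j+1)$, the total number of neurons is at most
$$\varrho+C\sum_{j=0}^{J-1}(j+1)\,2^{j/2}\,\frac{2^{J-j}}{J-j+1}\le C\,\frac{2^J}J .$$
For large $n$, choose the largest $J$ for which the right side does not exceed $n$. Then $2^J\ge cn\log n$, and (\ref{main}) follows.
\end{proof}

We turn to real weights. A \emph{spline activation function} is a right-continuous, non-polynomial function $\sigma:\R\to\R$ that consists of polynomial pieces of bounded degree, with finitely many knots in each bounded interval. Let $d$ be the largest degree of a piece. Near a knot $t$,
$$\sigma(x)=\text{polynomial}+\sum_{i=0}^dp_{t,i}(x-t)_+^i,$$
where we only count $t$ as a knot if some $p_{t,i}\ne0$.

\begin{lemma}\label{laSingle}
For a spline activation function, $\Pi_d\subset\Phi_{d+1,\sigma}$. If $p_{t,i}\ne0$ for some knot $t$, then $(\cdot-y)_+^i\in\Phi_{2d+2,\sigma}$ for every $y\in\R$.
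\end{lemma}

\begin{proof}
Any $d+1$ different translates of a non-zero polynomial of degree $d$ span $\Pi_d$. With a small slope, we can take them from a single piece of $\sigma$. For small $b>0$, the function $\sigma(t+b(x-y))$ agrees on $[0,1]$ with $\sum_lp_{t,l}b^l(x-y)_+^l$ modulo $\Pi_d$. Using $d+1$ values of $b$, a Vandermonde system isolates the term with $l=i$.
\end{proof}

\begin{lemma}\label{laRound}
Let $f\in C[0,1]$, $M>r$ and $\varepsilon:=\omega_r(f,1/M)$. There are $p\in\Pi_{r-1}$ and integers $k_\nu$ with $|k_\nu|\le C_r$ such that
$$\Big\|f-p-\frac\varepsilon{(r-1)!}\sum_{\nu=1}^{M-1}k_\nu(M\cdot-\nu)_+^{r-1}\Big\|\le C_r\varepsilon .$$
\end{lemma}

\begin{proof}
We may assume $\varepsilon>0$. Take $s\in\mathcal S_M^r$ with $\|f-s\|\le C_r\varepsilon$. On $[0,1-r/M)$, the spline $\Delta_{1/M}^rs$ is bounded by $C_r\varepsilon$. Its B-spline coefficients are the differences $(\Delta^rc)_\nu$, $1-r\le\nu\le M-r-1$, of the coefficients of $s$. So these differences are bounded by $C_r\varepsilon$ as well.

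Round each $c_\nu$ to an integer multiple of $\varepsilon$. This changes $s$ by at most $\varepsilon$ and the differences by at most $2^r\varepsilon$. The claim follows because the coefficient of $(Mx-\nu)_+^{r-1}/(r-1)!$ is $(\Delta^rc)_{\nu-r}$.
\end{proof}

We say that a spline activation function has \emph{periodic jumps of order $r$} if its knots are integers and its singular part at each $j\in\Z$ is $p_j(x-j)_+^{r-1}$ with a periodic sequence $(p_j)$. Floor function, sawtooth and square wave are examples with $r=1$. The triangle wave is an example with $r=2$.

\begin{theorem}[Periodic Jumps and Quantizers]\label{thPer}
Let $f\in C[0,1]$. If $\sigma$ has periodic jumps of order $r$, then
\begin{equation}
E(\Phi_{n,\sigma},f)\le C_\sigma\,\omega_r\Big(f,\frac1{n\log n}\Big)\qquad(n\ge n_\sigma).\label{per}
\end{equation}
With absolute constants $C$ and $n_0$, the quantizers fulfill
\begin{equation}
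E(\Phi_{n,\sigma_{[L]}},f)\le C\,\omega_1\Big(f,\frac1{n\min\{L,\log n\}}\Big)\qquad(n\ge n_0,\ L\in\N).\label{quant}
\end{equation}
\end{theorem}

\begin{proof}
Let $q$ be the period and $p_{j_0}\ne0$. Consider the linear map that sends the indicator function of a point $(\nu,j)\in\Omega_{M,q}$ to $p_j(Mx-\nu)_+^{r-1}$. On $[0,1]$ and modulo $\Pi_d$, it sends $\one_{P_{a,h}}$ to the single neuron
$$h^{r-1}\sigma\big((Mx-a)/h\big).$$
For $A\subset\{1,\dots,M\}$, apply Corollary \ref{coAP} with $L_0=\lfloor\log M\rfloor$ to $A\times\{j_0\}$. Together with Lemma \ref{laSingle}, this shows that $C_\sigma M/\log M$ neurons represent $\sum_{\nu\in A}(Mx-\nu)_+^{r-1}$ exactly. The approximation in Lemma \ref{laRound} is a polynomial plus a combination of at most $C_r$ such sums, one for each value of $k_\nu$. The choice $M=\lfloor c_\sigma n\log n\rfloor$ proves (\ref{per}).

For the quantizer, take $q=r=1$ and $L_0=\min\{L,\lfloor\log M\rfloor\}$. We may normalize $-h<a\le0$. If $|P_{a,h}|\le L$, then on $[0,1]$
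$$L\,\sigma_{[L]}\big((Mx-a)/h\big)=\sum_{\nu\in P_{a,h}}(Mx-\nu)_+^0 .$$
Thus $CM/L_0$ neurons suffice, and $M=\lfloor cn\min\{L,\log n\}\rfloor$ gives (\ref{quant}).
\end{proof}

\section{Activation Functions with Many Knots}\label{secKnots}

The knots of a general spline need not be commensurable, and its jumps may have very different sizes. Nevertheless, all knots contribute to the approximation. For a knot $t$, let $m_t:=\min\{i:p_{t,i}\ne0\}$ be the order of the first derivative that jumps at $t$.

\begin{theorem}[Contribution of All Knots]\label{thKnots}
Let $r,\ell\in\N$. Let $\sigma$ be a spline activation function that has at least $\ell$ knots $t$ with $m_t\ge r-1$. Then there is $n_0=n_0(\sigma,r,\ell)$ such that for all $f\in C[0,1]$ and $n\ge n_0$,
$$E(\Phi_{n,\sigma},f)\le C_d\,\omega_r\Big(f,\frac1{n\ell}\Big).$$
The constant $C_d$ depends only on the degree $d$.
\end{theorem}

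For $r=1$, every knot qualifies. For continuous $\sigma$, this is also true for $r=2$.

The proof needs three lemmas. The first one equalizes the jumps at selected knots and cancels all other knots. As for switching components in discrete tomography, differences are taken along the fibres of several projections. The point is that the neurons fill only a slab of bounded thickness in a high-dimensional lattice, so that each knot position is shared by boundedly many neurons.

Fix knots $t_1,\dots,t_\ell$ with a common value $m=m_{t_j}$, and fix $R>\max_j|t_j|$. For $z=(y,h)\in\R^2$, put $\pi_j(z):=y+t_jh$. We call $z$ \emph{admissible} if $|y|+1<Rh$.

\begin{lemma}\label{laSlab}
There are a finite set $U\subset\R^2$ and $K\ge1$ different linear forms $\xi_1,\dots,\xi_K$ in $(z,\eta)\in\R^3$, each of type $\pi_j(z+\eta u)$ with $j\le\ell$ and $u\in U$, that have the following property. If $\eta>0$ and all points of $z+\eta U$ are admissible, then for every $\tau\in[0,1]$ the function
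$$\sum_{\mu=1}^K\big(x-\tau-\xi_\mu(z,\eta)\big)_+^m$$
can be represented on $[0,1]$ by at most $C_dK/\ell$ neurons.
\end{lemma}

\begin{proof}
Extend $t_1,\dots,t_\ell$ to a list $t_1,\dots,t_D$ of all knots in $(-R,R)$, and define $\pi_j$ for all of them. For admissible $z$ and $|x|\le1$, we have modulo $\Pi_d$
\begin{equation}
g_z(x):=h^d\sigma\Big(\frac{x-y}h\Big)=\sum_{j=1}^D\sum_{i=0}^dp_{t_j,i}\,h^{d-i}\,(x-\pi_j(z))_+^i .\label{neuron}
\end{equation}
For $a\in\Z^D$, let $s(a):=a_1+\dots+a_D$ and
$$u(a):=\sum_{j=1}^Da_j\theta_j\,(-t_j,1),\qquad z(a)=(y(a),h(a)):=z+\eta u(a),$$
with numbers $\theta_j>0$ chosen below. Then $\pi_j(z(a))$ does not depend on $a_j$. With $q:=D+2d+2$, put
$$\mathcal A:=\{a\in\Z^D:1\le a_1,\dots,a_{D-1}\le q,\ 0\le s(a)\le d+1\},\qquad U:=u(\mathcal A).$$
The set $\mathcal A$ has $(d+2)q^{D-1}$ elements.

A \emph{$j$-segment} is a set $\{a+le_j:0\le l\le d+1\}$ with $s(a)=0$, where $e_j$ is the $j$th unit vector. For each $j$, these segments partition the slab $0\le s(a)\le d+1$. For $j<D$, exactly $(q-d-1)q^{D-2}$ of them lie in $\mathcal A$, and another $(2d+2)q^{D-2}$ meet $\mathcal A$ partially. For $j=D$, the set $\mathcal A$ is a union of $q^{D-1}$ segments. So there are at least $q^{D-1}/2$ complete $j$-segments for each $j$, and at most $(2d+2)q^{D-1}$ partial segments in total.

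Consider the network
$$g:=\sum_{a\in\mathcal A}(-1)^{d+1-s(a)}\binom{d+1}{s(a)}\,W(a)\,g_{z(a)},\qquad W(a):=\sum_{j=1}^\ell\gamma_ja_j^{m+1}.$$
Insert (\ref{neuron}), and group the terms that belong to $t_j$ by $j$-segments. On such a segment, $\xi=\pi_j(z(a))$ is constant. A complete segment contributes $p_{t_j,i}(x-\xi)_+^i$, multiplied by the $(d+1)$th difference of the polynomial
$$l\mapsto W(a+le_j)\,h(a+le_j)^{d-i}.$$
If $j>\ell$, this polynomial has degree at most $d$, and the difference vanishes. If $j\le\ell$, only exponents $i\ge m$ occur, and the degree is at most $d+1+m-i$. The difference then vanishes for $i>m$ and equals $(d+1)!\,\gamma_j(\eta\theta_j)^{d-m}$ for $i=m$. We choose $\gamma_j$ such that this number is $1/p_{t_j,m}$.

Let $\xi_1,\dots,\xi_K$ be the forms that belong to complete $j$-segments with $j\le\ell$. Then $K\ge\ell q^{D-1}/2$. The function $g(\cdot-\tau)$ differs from the required sum by a polynomial and by the contributions of partial segments. Lemma \ref{laSingle} removes these with $C_dq^{D-1}$ further neurons. The total number of neurons is at most $C_dK/\ell$.

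Forms with different $j$ differ in the coefficient of $h$. The forms of two different $j$-segments differ by $\eta\sum_{i\ne j}(a_i-a_i')\theta_i(t_j-t_i)$, where $a_i\ne a_i'$ for some $i\ne j$. All forms are therefore different if $(\theta_1,\dots,\theta_D)$ avoids finitely many hyperplanes.
\end{proof}

To place these configurations, we use the multidimensional Szemer\'edi theorem of Furstenberg and Katznelson \cite{FK}: for $D\in\N$ and $\rho'>0$ there is $Q\in\N$ such that every subset of $\{1,\dots,Q\}^D$ with at least $\rho'Q^D$ elements contains points $a,a+\lambda e_1,\dots,a+\lambda e_D$ with $\lambda\in\N$. Its standard continuous version follows by averaging as in \cite{Varnavides}.

\begin{lemma}\label{laDense}
Let $U\subset\R^k$ be finite and non-empty, let $\mathcal B\subset\R^k$ be a ball, and let $\rho>0$. There is $c>0$ such that for each measurable $G\subset\mathcal B$ of measure at least $\rho$, the set $\{(z,\eta)\in\R^k\times[c,1]:z+\eta U\subset G\}$ has measure at least $c$.
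\end{lemma}

\begin{proof}
Write $U=\{u_1,\dots,u_D\}$. Enlarge the radius of $\mathcal B$ by $\sum_i|u_i|$, and let $v$ be the volume of the new ball. Choose $Q$ for $\rho':=\rho/(2v)$. For fixed $\tau\in[1/(2Q),1/Q]$, consider
$$\Big\{a\in\{1,\dots,Q\}^D: z+\tau\sum_ia_iu_i\in G\Big\}.$$
This set is empty for $z$ outside the new ball, and its cardinality has integral at least $\rho Q^D$ with respect to $z$. So it has at least $\rho'Q^D$ elements for all $z$ in a set of measure at least $\rho/2$.

Hence one fixed pair $(a,\lambda)$ as in the cited theorem occurs for a set of $(z,\tau)$ of measure at least $\rho/(4Q^{D+2})$. The injective map $(z,\tau)\mapsto(z+\tau\sum_ia_iu_i,\lambda\tau)$ has determinant $\lambda\ge1$. It sends these pairs to pairs $(z',\eta)$ with $z'+\eta U\subset G$ and $1/(2Q)\le\eta\le1$.
\end{proof}

\begin{lemma}\label{laCover}
Let $t_1,\dots,t_\ell$ be knots with $m_{t_j}=m$, and let $0<\delta<1$. For all sufficiently large $M$ and every $A\subset\{0,\dots,M-1\}$, there are points $x_\nu\in[\nu/M,(\nu+\delta)/M)$, $\nu\in A$, such that for each $\tau\in[0,1]$ the function
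$\sum_{\nu\in A}(x-\tau-x_\nu)_+^m$
can be represented by at most $C_d(|A|/\ell+\delta M)$ neurons.
\end{lemma}

\begin{proof}
Suppose that $|A|\ge\delta M$. Then $G_1:=\bigcup_{\nu\in A}[\nu/M,(\nu+\delta)/M)$ has measure at least $\delta^2$. Lemma \ref{laDense}, applied to $\{t_1,\dots,t_\ell\}\subset\R$, provides $c_1>0$ such that
$$G_2:=\{z\in\R\times[c_1,1]:\pi_j(z)\in G_1\text{ for }1\le j\le\ell\}$$
has measure at least $c_1$. Its points satisfy $|y|\le1+|t_1|$. They are all admissible for a number $R$ that does not depend on $M$ or $A$.

Take $U$ and $\xi_1,\dots,\xi_K$ from Lemma \ref{laSlab} for this $R$. A second application of Lemma \ref{laDense} shows that the pairs $(z,\eta)$ with $0<\eta\le1$ and $z+\eta U\subset G_2$ have measure at least $c_2>0$. They lie in a bounded set, and neither this set nor $c_2$ depends on $M$ or $A$. Within the bounded set, the pairs for which two forms differ by at most $1/M$ have measure $O(1/M)$.

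For large $M$, we thus find $(z,\eta)$ such that the $K$ numbers $\xi_\mu(z,\eta)$ lie in $K$ different intervals of $G_1$. We take them as the corresponding points $x_\nu$, at the cost of $C_dK/\ell$ neurons, and delete these indices from $A$. This is repeated until fewer than $\delta M$ indices are left. For these, put $x_\nu:=\nu/M$ and use Lemma \ref{laSingle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thKnots}]
At least $\ell/(d+1)$ of the knots share a value $m\ge r-1$. We may therefore assume that all $\ell$ knots do, and that $r=m+1$. Let $M=\ell M'$ with a large integer $M'$, and assume $\varepsilon:=\omega_r(f,1/M)>0$. It suffices to reach the error $C_d\varepsilon$ with $C_dM'$ neurons.

If $m=0$, take the step function of Lemma \ref{laRound}. For each value of $k_\nu$, apply Lemma \ref{laCover} with $\delta=1/(2\ell)$ to the corresponding indices. This needs $C_dM'$ neurons. Each jump moves only within its own cell, so the function changes by at most $C\varepsilon$.

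If $m\ge1$, choose $s\in\mathcal S_M^r$ and $s'\in\mathcal S_{M'}^r$ according to (\ref{S1}). Lemma \ref{laSingle} represents $s'$ with $C_dM'$ neurons. The B-spline coefficients $c_\nu$ of $s-s'\in\mathcal S_M^r$ are bounded by $C_d\ell^r\varepsilon$. The $m$ terms with $\nu<0$ need $C_d$ neurons. Round the other coefficients to $k_\nu\varepsilon$ with integers $|k_\nu|\le Q$, where $Q\ge1$ depends only on $d$ and $\ell$.

For each value of $k_\nu$, apply Lemma \ref{laCover} with $\delta=1/(2Q\ell)$ and $\tau=0,1/M,\dots,r/M$. This represents
$$\varepsilon\sum_{\nu=0}^{M-1}k_\nu B_r\big(M(x-x_\nu)\big)$$
with $C_d(M/\ell+Q\delta M)\le C_dM'$ neurons. The function $B_r$ is Lipschitz continuous and compactly supported. Using $x_\nu$ instead of $\nu/M$ therefore causes an error of at most $C_dQ\delta\varepsilon\le C_d\varepsilon$.
\end{proof}

\section{Sharpness}\label{secSharp}

The lower bounds adapt the counting arguments of \cite{MM,Goebbels}. We say that a set $V$ of functions \emph{misses a sign vector at resolution $M$} if there are $s_0,\dots,s_M\in\{-1,1\}$ such that no $g\in V$ satisfies $s_\nu g(\nu/M)>0$ for all $\nu$. Let $\beta$ be a smooth function supported in $(-1/2,1/2)$ with $0\le\beta\le1=\beta(0)$. Then $h(x):=\sum_\nu s_\nu\beta(Mx-\nu)$ fulfills
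\begin{equation}
\|h\|\le1,\qquad\omega_r(h,\delta)\le C_r\min\{1,(M\delta)^r\},\qquad E(V,h)\ge1.\label{resonance}
\end{equation}
For our sets $V$, which are closed under multiplication by scalars, this implies
\begin{equation}
\mathcal E_\alpha^r(V)\ge c_rM^{-\alpha}.\label{lower}
\end{equation}

An abstract modulus of smoothness is a continuous, increasing, sub-additive function $\omega$ on $[0,\infty)$ that vanishes only at $0$. We use the following case of Goebbels' uniform boundedness principle \cite[Theorem 3.1]{Goebbels}. Let $V_n$ be $\Phi_n^{\C}$ or $\Phi_{n,\sigma}$. Suppose that for all large $n$ a continuous function satisfies (\ref{resonance}) with $V=V_{4n}$ and $M\le Cn\log n$. Then, for each abstract modulus with
\begin{equation}
\lim_{\delta\to0+}\omega(\delta)/\delta=\infty,\label{odd}
\end{equation}
there is $f_\omega\in C[0,1]$ such that
\begin{equation}
\omega_r(f_\omega,\delta)=O(\omega(\delta^r))\quad\text{and}\quad E(V_n,f_\omega)\ne o\big(\omega((n\log n)^{-r})\big).\label{counter}
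\end{equation}

\begin{corollary}[Exact Order]\label{coExact}
Let $V_n=\Phi_n^{\C}$ and $r\in\N$, or let $V_n=\Phi_{n,\sigma}$ where $\sigma$ has periodic jumps of order $r$. Then for $0<\alpha\le r$ and all large $n$,
$$c\,(n\log n)^{-\alpha}\le\mathcal E_\alpha^r(V_n)\le C\,(n\log n)^{-\alpha}.$$
For each abstract modulus with (\ref{odd}), there is a counterexample $f_\omega$ that satisfies (\ref{counter}) and $E(V_n,f_\omega)=O(\omega((n\log n)^{-r}))$.

For $0<\alpha\le1$ and $n\ge n_0$, the error $\mathcal E_\alpha^1(\Phi_{n,\sigma_{[L]}})$ has the exact order $(n\min\{L,\log n\})^{-\alpha}$, with absolute constants.
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{thLog} and \ref{thPer}. By Warren's theorem \cite{Warren}, $M+1$ real polynomials of degree at most $D$ in $v\le M+1$ variables attain at most $(4eD(M+1)/v)^v$ vectors of non-zero signs. We show in each case that $n$ neurons attain at most $M^{Cn}$ sign vectors on the grid if $M\ge Cn$. This number is less than $2^{M+1}$ for $M=\lceil C'n\log n\rceil$ with a large $C'$. Then (\ref{lower}) and (\ref{counter}) apply.

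For the logistic function, put $u_k:=e^{-c_k}$ and $v_k:=e^{-b_k/M}$. Then
$$g(\nu/M)=\re\sum_{k=1}^n\frac{a_k}{1+u_kv_k^\nu}.$$
Multiplication by $\prod_k|1+u_kv_k^\nu|^2>0$ gives a polynomial of degree at most $2n(M+1)$ in $6n$ real variables.

If $\sigma$ has jumps of period $q$, then $\sigma(\cdot+q)-\sigma$ is a polynomial. So $\sigma$ is the sum of an element of $\Pi_{d+1}$ and a $q$-periodic spline $\tilde\sigma$. The values $\tilde\sigma(b\nu+c)$, $0\le\nu\le M$, depend only on $(b,c)$ modulo $q$. The $O(M^2)$ lines $b\nu+c\in\Z$ divide $[0,q)^2$ into $O(M^4)$ faces, including edges and vertices. On each face, all these values are polynomials in $(b,c)$. After one face has been chosen for each neuron, the grid values of the network are polynomials of bounded degree in $3n+d+2$ variables.

For the quantizer, the sequence $L\sigma_{[L]}(b\nu+c)$ is constant on either side of an interval of indices. On that interval it equals $\lfloor b\rfloor\nu+\lfloor c\rfloor+\lfloor b'\nu+c'\rfloor$, where $b'$ and $c'$ are the fractional parts. There are $O(M^2)$ intervals and $O(M^4)$ possibilities for the last sequence. Each neuron thus lies in one of $O(M^6)$ linear spaces of dimension at most five, independently of $L$.

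Finally, if a spline activation function has $L$ knots, each $g\in\Phi_{n,\sigma}$ has at most $nL+1$ polynomial pieces. It cannot alternate in sign at more than $(d+2)(nL+1)$ points. By (\ref{lower}),
\begin{equation}
\mathcal E_\alpha^r(\Phi_{n,\sigma})\ge c_{d,r}\,(nL)^{-\alpha}.\label{finite}
\end{equation}
This supplies the remaining bound for the quantizer.
\end{proof}

Let $r(\sigma):=1+\max\{i:p_{t,i}\ne0\text{ for some knot }t\}$ be the order of a spline activation function. By Lemma \ref{laSingle} and (\ref{S1}), the classical estimate (\ref{jackson}) holds with $r=r(\sigma)$ for large $n$.

\begin{corollary}[Characterization of Sharpness for Splines]\label{coIff}
Let $\sigma$ be a spline activation function, $r=r(\sigma)$ and $0<\alpha<r$. There exists $f\in C[0,1]$ with
$$\omega_r(f,\delta)=O(\delta^\alpha)\quad\text{and}\quad E(\Phi_{n,\sigma},f)\ne o(n^{-\alpha})$$
if and only if $\sigma$ has finitely many knots.
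\end{corollary}

For example, no such counterexample exists for the table look-up version $\sigma_l(\lfloor x\rfloor)$ of the logistic function, or for the piecewise linear interpolant of $\sigma_l$ at the integers. Both are monotone sigmoid functions, used here with real weights.

\begin{proof}
For finitely many knots, the counterexample is provided by \cite[Corollary 4.1]{Goebbels}. Assume that there are infinitely many knots and that $\omega_r(f,\delta)=O(\delta^\alpha)$. If $r=1$, let $\ell\to\infty$ in Theorem \ref{thKnots}.

If $r\ge2$, fix $\lambda\in\N$ and choose $s\in\mathcal S_n^r$ and $s'\in\mathcal S_{\lambda n}^r$ according to (\ref{S1}). By Lemma \ref{laSingle}, $s\in\Phi_{Kn,\sigma}$ for an integer $K=K(d)$. Since $\|s'-s\|\le Cn^{-\alpha}$, representation (\ref{S2}) shows that $s'-s$ has Lipschitz constant at most $C\lambda n^{1-\alpha}$. We apply Theorem \ref{thKnots} with the first modulus to $s'-s$ and obtain, for every $\ell$,
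$$\limsup_{n\to\infty}n^\alpha E(\Phi_{(K+1)n,\sigma},f)\le C\big(\lambda^{-\alpha}+\lambda/\ell\big).$$
The constant does not depend on $\ell$ or $\lambda$. Let $\ell\to\infty$ and then $\lambda\to\infty$. Because the error is monotone in $n$, it is $o(n^{-\alpha})$.
\end{proof}

\section{Conclusions}

The logarithm in lower bounds obtained from the VC dimension describes the true approximation order for several elementary activation functions, already with one input and one hidden layer. The number of parameters alone does not determine this order. For a spline with $L$ knots, all with $m_t\ge r-1$, Theorem \ref{thKnots} and (\ref{finite}) give the order $(nL)^{-\alpha}$ for large $n$, with constants that depend only on the degree. The quantizer shows where this gain stops: additional steps help until their number reaches the order $\log n$.

These are existence results. By \cite{DHM}, weights that achieve the faster rates cannot depend continuously on $f$. The threshold $n_0$ in Theorem \ref{thKnots} comes from the multidimensional Szemer\'edi theorem and is very large. Sections \ref{secSets} and \ref{secDirect} do not use that theorem.

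For the logistic function with real weights, the gap between (\ref{jackson}) and (\ref{vc}) remains. Theorem \ref{thLog} uses imaginary slopes, which arrange the poles of a neuron parallel to the interval. With real slopes, they lie on a perpendicular line. A proof of sharpness without the logarithm would have to use that the weights are real, because the corresponding statement for complex weights is false.

\end{document}
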